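# Pole-Free CoFrNets with Bounded Weights: Exact Limits of Interpretability, Robustness and Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Continued fraction networks (CoFrNets) were proposed as an architecture that is both expressive and interpretable. Their reciprocal activation is clipped at a level $\epsilon$. We determine how much of such a network can resist interpretation when its dimension, width and depth are unrestricted. We consider networks on the unit cube whose denominators never vanish, whose layers have bounded $\ell_1$ norm, and whose output weights have $\ell_1$ norm at most one. For these the answer is exactly

$$\rho=\tfrac12\max\{0,\ 1/\epsilon-\epsilon\}.$$

Up to any fixed error above $\rho$, every such network is a polynomial of bounded degree and norm, and can be learned in polynomial time. Small input perturbations change it by little more than $2\rho$. For $\epsilon<1$, none of these constants can be lowered, even for a single continued fraction. The lower bound for learning assumes pseudorandom functions with polynomial-size formulas.

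The lower bounds come from a simulation theorem. For $\epsilon<1$, one continued fraction with layers of norm at most one reproduces any bounded, well-conditioned arithmetic formula, divisions included, at any amplitude below $\rho$. Its depth is polynomial in the size of the formula and in the bits of conditioning and accuracy. The same holds for constant-depth ReLU networks and softmax transformers with suitably bounded internal values. Division is carried out by a continued fraction of Ramanujan.

## 1 Introduction

> "I had never seen anything in the least like them before."

Hardy wrote this about the continued fractions in Ramanujan's letters [2]. A continued fraction can be short to write down and still very hard to understand. This matters for CoFrNets, which Puri et al. [1] introduced as an interpretable architecture. A CoFrNet is a linear combination of *ladders*

$$\frac{1}{a_1(x)+}\ \frac{1}{a_2(x)+}\cdots\frac{1}{a_d(x)},$$

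whose *rungs* $a_k$ are affine functions of the input. To avoid poles, each reciprocal is replaced by

$$\sigma_\epsilon(z)=\frac{\operatorname{sgn}(z)}{\max(|z|,\epsilon)}.$$

We call $\epsilon$ the *guard*.

Puri et al. prove universal approximation for sums of arbitrarily many ladders with affine numerators and unrestricted weights. They interpret ladders through power series and demonstrate learning experimentally. They also conjecture adversarial robustness, and raise the possibility that the guard limits expressiveness. Behind these points lies one question. Does the form of a ladder make it simple, or are trained ladders simple only because they are shallow?

We answer this question for pole-free networks with bounded rung norms and total output weight at most one. Four quantities, each taken over networks of unrestricted size, equal the same number $\rho=\frac12\max\{0,1/\epsilon-\epsilon\}$:

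1. **Expressiveness.** The radius of the largest ball of continuous functions that the networks can approximate.
2. **Robustness.** Half the largest change in output that arbitrarily small input perturbations can cause.
3. **Interpretability.** The least worst-case error approachable by polynomial explanations whose degree does not depend on the size of the network.
4. **Learning.** The least error approachable by polynomial-time regression. Here the lower bound uses a standard cryptographic assumption.

There is thus a transition at $\epsilon=1$. For $\epsilon\ge1$, no amount of depth or width destroys robustness, interpretability or learnability in this class. For $\epsilon=0.1$, the value used in [1], we get $\rho=4.95$. A constant prediction already achieves error $5$.

The upper bounds follow from a short contraction argument. Most of the work goes into showing that, for $\epsilon<1$, a single ladder can fill the remaining amplitude with a general computation, and can do so efficiently. A ladder carries only one number from layer to layer, and each layer applies a Möbius map to it. We show that this suffices to add, multiply and divide, while every denominator stays inside $(\epsilon,1/\epsilon)$. At $\epsilon=0.99$, for example, a chain of neurons whose values all stay within about one percent of $1$ can reproduce a rescaled constant-depth transformer, under the range assumptions of Corollary 2.

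Our main contributions are this simulation result (Theorem 2) and the matching bounds (Theorems 1 and 3). The lower bounds concern worst-case deep ladders. They make no claim about the shallow models trained in [1].

## 2 Related Work

**Continued Fraction Architectures.** CoFrNets have been extended to language models [3], and to fractions with polynomial terms, for which approximation bounds are given in [5]. Pal et al. [4] report that training is sensitive to the clipping level, and replace clipping by diagonal dominance. We know of no earlier exact threshold for any of the four quantities above.

**Algebraic Branching Programs.** Ben-Or and Cleve [6] simulate formulas by products of $3\times3$ matrices. The closest predecessor of our simulation theorem is due to Bringmann, Ikenmeyer and Zuiddam [7]. They approximate every division-free formula by a polynomially long product of continued fraction matrices, which already implies that one unguarded ladder with unrestricted weights is universal. Their coefficients diverge as the error tends to zero, and their intermediate denominators are uncontrolled.

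Lemma 4 is a quantitative variant of their construction, and Lemma 5 is Brent's depth reduction [8]. Our new steps bound the weights and denominators at the optimal amplitude, and handle division at a cost polynomial in the *logarithm* of the condition number.

**Rational Approximation.** Newman [9] approximated $|x|$ by rational functions at a root-exponential rate. Telgarsky [10] used this to convert ReLU networks into general rational functions, and [11] studies the expressive advantages of rational activations. Continued fraction forms of rational approximations to the square root appear in the design of finite difference grids [12]. We use such a form to divide two multivariate functions within one ladder.

**Narrow Networks and Hardness of Learning.** ReLU networks with one working neuron beside a copy of the input are universal [13], and [14] treats general input-connected networks. Our hardness proof follows the approach of embedding cryptographic functions in a concept class [15], using the pseudorandom functions of [16].

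## 3 Preliminaries

Inputs lie in $\chi=[0,1]^p$, and $\log$ denotes the logarithm to base two. For a polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative and bounds $|P|$ on $\chi$.

**Ladders.** A ladder of depth $d$ with affine rungs $a_1,\dots,a_d$ computes

$$u_{d+1}=0,\qquad z_k=a_k+u_{k+1},\qquad u_k=\sigma_\epsilon(z_k),$$

and outputs $u=u_1$. It is *pole-free* if no $z_k$ vanishes on $\chi$. By downward induction, each $z_k$ is then continuous and of constant sign. The guard may still be active.

**Definition 1.** For $W\ge1$, the class $\mathcal N_\epsilon(W)$ consists of the functions $g=\sum_{l=1}^Lc_lu^{(l)}$ with $\sum_l|c_l|\le1$, where each $u^{(l)}$ is a pole-free ladder whose rungs have norm at most $W$. The dimension, width and depths are unrestricted.

We omit the leading affine term of [1], which can be read directly. Allowing a larger total output weight rescales our bounds by that factor.

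Put $\mu=\frac12(1/\epsilon+\epsilon)$. For $\epsilon<1$, the interval

$$I=(\epsilon,1/\epsilon)=(\mu-\rho,\mu+\rho)$$

is invariant under reciprocals.

**Definition 2.** For $\epsilon<1$, a ladder is *tame* if $\|a_k\|\le1$ and $z_k(x)\in I$ for all $k$ and all $x\in\chi$.

A tame ladder belongs to $\mathcal N_\epsilon(1)$. Its guard is never active, so it is an ordinary continued fraction.

**Formulas.** A formula of size $s\ge2$ is a binary tree with at most $s$ leaves, each an affine function, and gates $+,-,\times,\div$. For $b\ge1$, it is *$b$-conditioned* if all leaves have norm at most $2^b$ and all divisors have absolute value at least $2^{-b}$ on $\chi$.

**Ramanujan's Continued Fraction.** Write $(\alpha)_\infty=\prod_{j\ge0}(1-\alpha q^j)$. Entry 11 in Chapter 16 of Ramanujan's second notebook [17, 18] states that, for $|q|,|\alpha|<1$,

$$\frac{(-\alpha)_\infty(\beta)_\infty-(\alpha)_\infty(-\beta)_\infty}{(-\alpha)_\infty(\beta)_\infty+(\alpha)_\infty(-\beta)_\infty}
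=\frac{\alpha-\beta}{1-q+}\ \frac{N_1}{1-q^3+}\ \frac{N_2}{1-q^5+}\cdots,\tag{1}$$

where $N_k=q^{k-1}(\alpha-\beta q^k)(\alpha q^k-\beta)$. Its terminating case expands an approximant of Newman's type with explicit positive coefficients.

**Lemma 1.** *Let $m,B\ge1$ be integers. Put $q=1-\frac1{2m}$, $n=m(2B+1)$, and*

$$\delta_k=1-q^{2k+1},\qquad \nu_k=q^{2k-1}(1-q^{n+k})(1-q^{n-k}).$$

*Define*

$$T_{n-1}=\delta_{n-1},\qquad T_k(v)=\delta_k+\frac{\nu_{k+1}v}{T_{k+1}(v)},\qquad S(v)=\frac{T_0(v)}{1-q^n}.$$

*Then $|S(v)/\sqrt v-1|\le3^{1-m}$ for $1\le v\le4^B$.*

*Proof.* Take $\beta=\alpha q^n$ in (1). Then $N_k=\nu_k\alpha^2$ and $N_n=0$. Cancelling common factors on the left gives

$$\frac{S(\alpha^2)}{\alpha}=\frac{1+E}{1-E},\qquad E=\prod_{j=0}^{n-1}\frac{1-\alpha q^j}{1+\alpha q^j}.$$

Both sides are rational in $\alpha$, so the identity holds for all $\alpha>0$.

Let $1\le\alpha\le2^B$, and let $j_0$ be the last index with $\alpha q^{j_0}\ge1$. Since $q^{2m}<1/2$, we have $j_0<2mB$. Since $q^m\ge1/2$, the next $m$ indices satisfy $1/2\le\alpha q^j<1$. Each contributes a factor of at most $1/3$ to $|E|$, and every other factor is at most $1$. Hence $|E|\le3^{-m}$, and the relative error is at most $2|E|/(1-|E|)\le3^{1-m}$. ∎

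## 4 Guarantees for the CoFrNet Architecture

We first show that deep rungs control the output only within a window of length about $2\rho$.

**Proposition 1.** *Consider a pole-free ladder and points $x,x'\in\chi$. Put $h_k=|a_k(x)-a_k(x')|$, with $a_k=0$ for $k>d$. For every integer $m\ge1$,*

$$|u(x)-u(x')|\le2\rho+\min\Big\{\sqrt{\max_k h_k},\ \ \frac1m+\sum_{k<m}h_k\Big\}.$$

*Proof.* Suppose $z,z'$ have the same sign and $|z-z'|\le t$. Their clipped absolute values are at least $\epsilon$ and differ by at most $t$, so

$$|\sigma_\epsilon(z)-\sigma_\epsilon(z')|\le\phi(t):=\frac1\epsilon-\frac1{\epsilon+t}.$$

Let $\lambda=\max(\epsilon,1/\epsilon)\ge1$. Then $\epsilon+2\rho=\lambda$ and $1/\epsilon-2\rho=1/\lambda$. For $t\ge0$ it follows that

$$\phi(2\rho+t)-2\rho=\frac{t}{\lambda(\lambda+t)}\le\psi(t):=\frac t{1+t}.$$

Put $e_k=\max\{0,|u_k(x)-u_k(x')|-2\rho\}$, with $e_k=0$ for $k>d$. Since $z_k$ has constant sign,

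$$e_k\le\psi(e_{k+1}+h_k).$$

With $h=\max_kh_k$ we have $\psi(\sqrt h+h)\le\sqrt h$. Downward induction gives the first bound.

For the second, note that $\psi$ is increasing and $1$-Lipschitz, and that $\psi(1/j)=1/(j+1)$. Starting from $e_m\le1$, we obtain $e_{m-j}\le\frac1{j+1}+\sum_{m-j\le k<m}h_k$. Take $j=m-1$. ∎

**Learning Model.** A learner receives independent examples $(x,y)$ with $x\in\chi$, $|y|\le1/\epsilon$ and $\mathbb E[y\mid x]=g(x)$. It returns a hypothesis that can be evaluated in polynomial time. Its *RMS error* is the $L^2$ distance from this hypothesis to $g$ under the distribution of $x$.

**Theorem 1.** *Let $\epsilon>0$, $W\ge1$ and $0<\eta\le1$. There is an integer $D=O(W^2\eta^{-5})$ such that, with $\Lambda=2^D/\epsilon$, every $g\in\mathcal N_\epsilon(W)$ has the following properties.*

*(a) (Robustness) For all $x,x'\in\chi$,*

$$|g(x)-g(x')|\le2\rho+\sqrt{W\|x-x'\|_\infty}.$$

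*(b) (Interpretability) Some polynomial $P$ of degree at most $D$ and norm at most $\Lambda$ satisfies $\sup_\chi|g-P|\le\rho+\eta$. For any input distribution, some polynomial of degree at most $D$ with at most $\lceil\Lambda^2/\eta^2\rceil$ monomials has RMS error at most $\rho+2\eta$.*

*(c) (Learning) For fixed $\epsilon,W,\eta$ and any input distribution, the Lasso attains RMS error at most $\rho+2\eta$ with probability at least $2/3$. It uses $O(\log 2p)$ examples and time polynomial in $p$.*

*Proof.* Part (a) follows from Proposition 1, since $h_k\le W\|x-x'\|_\infty$ and $\sum_l|c_l|\le1$.

(b) For the uniform bound it suffices to treat one ladder. Put $m=\lceil2/\eta\rceil$, and for $\alpha\in\mathbb R^{m-1}$ define the Lipschitz envelope

$$\Phi(\alpha)=\rho+\min_{x'\in\chi}\Big\{u(x')+\sum_{k<m}|\alpha_k-a_k(x')|\Big\}.$$

It is $1$-Lipschitz in the $\ell_1$ norm. Write $a(x)=(a_k(x))_{k<m}$. Choosing $x'=x$ gives $\Phi(a(x))\le u(x)+\rho$, and Proposition 1 gives $\Phi(a(x))\ge u(x)-\rho-1/m$. Truncate $\Phi$ to $[-1/\epsilon,1/\epsilon]$, which preserves these properties.

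Let $n=\lceil(2mW/\eta)^2\rceil$ and $t_k=\frac12(1+a_k/W)$. Form the Bernstein polynomial

$$P(x)=\mathbb E\ \Phi\Big(\big(W(2J_k/n-1)\big)_{k<m}\Big),$$

where the $J_k\sim\mathrm{Bin}(n,t_k(x))$ are independent. Each $J_k/n$ has standard deviation at most $1/(2\sqrt n)$, so

$$|P(x)-\Phi(a(x))|\le mW/\sqrt n\le\eta/2.$$

The degree of $P$ is at most $D:=mn$. Since $\|t_k\|\le1$ and $\|1-t_k\|\le1$, summing the binomial coefficients gives $\|P\|\le2^D/\epsilon$.

For sparsity we use Maurey's sampling argument. Write the polynomial obtained for $g$ as the expectation of a random monomial with coefficient $\pm\|P\|$. An average of $N$ independent draws has expected squared $L^2$ distance at most $\Lambda^2/N$ from it.

(c) Minimize the empirical squared loss, to within $\eta^2/6$, over polynomials of degree at most $D$ and norm at most $\Lambda$. This is a convex quadratic program in at most $(p+1)^D$ variables.

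The feasible set is the convex hull of the signed monomials scaled by $\Lambda$. Its Rademacher complexity on $N$ examples is therefore $O(\Lambda\sqrt{D\log(2p)/N})$, and the loss is $4\Lambda$-Lipschitz in the prediction. By symmetrization and contraction [19, Chapter 26], the expected excess risk is at most $\eta^2/3$ for some $N=O(\Lambda^4D\eta^{-4}\log2p)$.

The risk equals the squared RMS error plus a constant. By (b) and Markov's inequality, the squared RMS error is at most $(\rho+\eta)^2+\eta^2$ with probability at least $2/3$. ∎

## 5 Universal Simulation

Throughout this section, $0<\epsilon<1$ and $0<r<\rho$. The letter $C$ denotes constants that depend only on $\epsilon$ and $r$.

The proof of Theorem 2 has three steps: i) compiling programs with one register into tame ladders, ii) writing programs that add a polynomial to the register, and iii) using Lemma 1 to obtain a quotient from such additions.

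### 5.1 From Register Programs to Tame Ladders

While values stay in $I$, a rung $a$ acts by $u\mapsto1/(a+u)$. We say that a list of constant rungs *realizes* a map $\Gamma$ on an interval $J$ if it sends each $u\in J$ to $\Gamma(u)$, all its rungs have absolute value at most one, and all intermediate values lie in $I$.

**Lemma 2.** *Let $J\subset I$ be a compact interval of positive length.*

*(a) Every Möbius map sufficiently close to the identity is realized on $J$ by eight rungs.*

*(b) Every real Möbius map $\Gamma$ with $\Gamma(J)\subset I$ is realized on $J$ by finitely many rungs.*

*Proof.* (a) A rung $a$ followed by a zero rung gives $u\mapsto u+a$, with matrix $U(a)=\left(\begin{smallmatrix}1&a\\0&1\end{smallmatrix}\right)$. The opposite order gives $U(a)^T$. By compactness, there is a $\beta\in(0,1]$ such that any eight rungs of absolute value at most $\beta$ keep all of $J$ inside $I$.

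Every $X\in SL_2(\mathbb R)$ with $X_{21}\ne0$ factors as

$$X=U\Big(\frac{X_{11}-1}{X_{21}}\Big)\,U(X_{21})^T\,U\Big(\frac{X_{22}-1}{X_{21}}\Big).$$

Apply this to $X=\Gamma\,U(-\beta/2)^T$. As $\Gamma$ tends to the identity, the three parameters tend to $0$, $-\beta/2$ and $0$. Thus $\Gamma=X\,U(\beta/2)^T$ is eventually a product of four shears with parameters in $[-\beta,\beta]$.

(b) After an initial zero rung, if needed, we may assume that $\Gamma$ is increasing. Let $j_1<j_2<j_3$ be the endpoints and midpoint of $J$. For $0\le t\le1$, let $\Gamma_t$ be the Möbius map sending $j_i$ to $(1-t)j_i+t\,\Gamma(j_i)$.

These three images stay in increasing order. So $\Gamma_t$ is a continuous path from the identity to $\Gamma$, and

$$\Gamma_t(J)=[\Gamma_t(j_1),\Gamma_t(j_3)]\subset K:=\operatorname{conv}(J\cup\Gamma(J))\subset I.$$

Subdivide the path finely and apply (a), on $K$, to each increment $\Gamma_{t'}\Gamma_t^{-1}$. ∎

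**Definition 3.** A *program* acts on one real register $y$ by a fixed sequence of instructions

$$y\leftarrow y+a(x),\qquad y\leftarrow\lambda y,\qquad y\leftarrow1/y,$$

where $a$ is affine and $\lambda$ is constant. It has *magnitude at most $H\ge2$* if $\|a\|\le H$ and $1/H\le|\lambda|\le H$ in all instructions, the register always satisfies $|y|\le H$, and reciprocals are taken only when $y\ge1/H$. These conditions must hold for all $x\in\chi$ and all starting values under consideration.

**Lemma 3.** *Suppose a program with $n\ge1$ instructions, started at $0$, has magnitude at most $H$ and output $\hat F:\chi\to[-1,1]$. Then $\mu+r\hat F$ is exactly the output of a tame ladder of depth at most $Cn\log H$.*

*Proof.* Round $H$ up to a power of two. We store $t=y/H\in[-1,1]$ as $u=\mu+rt$, and build the ladder from the bottom. The rung $a_d=1$ produces $u=1$. By Lemma 2(b), a fixed number of further rungs moves this value to $\mu$.

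*Addition.* We must add $ra(x)/H$ to $u$. Split it into $\lceil r\rceil$ equal parts, each of norm at most one, and follow each part by a zero rung. The partial sums lie between the initial and final values of $u$, and hence in $I$.

*Scaling.* The reflection $t\mapsto-t$ costs a fixed number of rungs by Lemma 2(b). Multiplication by $|\lambda|$ splits into at most $C\log H$ equal scalings, each covered by Lemma 2(a) on $[\mu-r,\mu+r]$. The intermediate values lie between $t$ and $|\lambda|t$.

*Reciprocal.* Here $H^{-2}\le t\le1$, and we must produce $1/(H^2t)$.

1. Apply $t\mapsto\tau=t/(1+t)$ on $[0,1]$. The odds $\tau/(1-\tau)$ now equal $t$.
2. Apply $\tau\mapsto2\tau/(1+\tau)$ on $[0,1]$ a total of $2\log H$ times. Each application doubles the odds, which end at $H^2t\ge1$.
3. Apply $\tau\mapsto(1-\tau)/\tau$ on $[1/2,1]$.

These are three fixed Möbius maps from fixed subintervals of $[-1,1]$ into $[-1,1]$. By Lemma 2(b), each application costs at most $C$ rungs.

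At the end, scale $t$ by $H$. This is allowed because $|\hat F|\le1$. ∎

### 5.2 Adding a Polynomial

The next lemma obtains products by polarizing a weak quadratic nonlinearity, as in [7].

**Lemma 4.** *There is an absolute constant $M_0$ with the following property. Let $G$ be a division-free formula of depth at most $h$. Let $M\ge M_0$ bound the norms of its leaves and the absolute values of all its nodes on $\chi$. For either sign, some program takes every starting value $|y|\le M$ to within $1/M$ of $y\pm G(x)$. It has at most $17^h$ instructions and magnitude at most $M^{2\cdot10^h}$.*

*Proof.* We use induction on $h$. A leaf takes one instruction. All recursive calls use the parameter $M^{10}$, so they satisfy the required magnitude bound. A sum or difference takes two such calls.

For a product, absorb the sign into the first factor and write the target as $G_1G_2$. Put $A=M^5$ and

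$$\psi_+(t)=A-\frac{A^2}{A+t},\qquad\psi_-(t)=\frac{A^2}{A-t}-A.$$

These maps take four and five instructions, respectively. For $|t|\le A/2$ they invert only numbers that are at least $A/2$, and

$$\big|\psi_\pm(t)-(t\mp t^2/A)\big|\le2|t|^3/A^2.$$

Run the following program.

1. Scale by $4/A$ and add $G_1-G_2$. Call the result $t_1$.
2. Apply $\psi_+$ and add $2G_2$. Call the result $t_2$.
3. Apply $\psi_-$ and subtract $G_1+G_2$. Call the result $t_3$.
4. Scale by $A/4$.

Each recursive call has error at most $A^{-2}$. With absolute implied constants,

$$t_1=G_1-G_2+O(M/A),\qquad t_2=G_1+G_2+O(M^2/A).$$

In particular, every recursive call and every use of $\psi_\pm$ starts at a value of size $O(M)$, which is within its allowed range. Adding up the increments gives

$$t_3=\frac{4y}A+\frac{t_2^2-t_1^2}A+O\Big(\frac{M^3}{A^2}\Big)=\frac4A\,(y+G_1G_2)+O\Big(\frac{M^3}{A^2}\Big).$$

The final error is $O(M^{-2})$, which is at most $1/M$ when $M_0$ is large enough. There are six recursive calls and eleven other instructions, the latter of magnitude at most $A^2$. Finally, $6\cdot17^{h-1}+11\le17^h$. ∎

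### 5.3 Division

The following form of Brent's theorem [8] moves all divisions to the root. It is proved in Appendix A.

**Lemma 5.** *A $b$-conditioned formula of size $s$ equals $N/Z$ on $\chi$, where $|Z|\ge2^{-bs}$ on $\chi$, and $N,Z$ are division-free formulas of depth $O(\log s)$ with leaves of norm at most $2^b$.*

**Theorem 2 (Simulation Theorem).** *Let $0<\epsilon<1$, $0<r<\rho$ and $0<\eta\le1/2$. Let $F$ be a $b$-conditioned formula of size $s$ with $|F|\le1$ on $\chi$. There is a single tame ladder whose output satisfies*

$$\sup_\chi\Big|\frac{u-\mu}{r}-F\Big|\le\eta\tag{2}$$

*and whose depth is at most $C\,(sb\log(1/\eta))^{c}$. Here $c$ is an absolute constant and $C$ depends only on $\epsilon$ and $r$.*

*Proof.* Write $\mathrm{poly}$ for $(sb\log(1/\eta))^{O(1)}$. A bound $V\ge2$ on the inputs of a division-free gate gives the bound $V^2$ on its output. Hence a division-free formula of depth $O(\log s)$ with leaves of norm $2^{\mathrm{poly}}$ has all node values bounded by $2^{\mathrm{poly}}$.

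Take $N,Z$ from Lemma 5, choose $V=2^{\mathrm{poly}}$ with $|Z|\le V$, and set

$$P=\Big(\frac{N+2Z}{3V}\Big)^2,\qquad Q=\Big(\frac Z{3V}\Big)^2.$$

These are division-free formulas of depth $O(\log s)$. For some integer $B\le\mathrm{poly}$,

$$2^{-B}\le Q\le P\le1,\qquad\sqrt{P/Q}=F+2.$$

*The exact recursion.* Apply Lemma 1 to $v=1/(PQ)\in[1,4^B]$, with $m=\lceil\log(1/\eta)\rceil+m_0$ for a large absolute constant $m_0$. Let $R_k=P$ for even $k$ and $R_k=Q$ for odd $k$, and put $y_k=R_kT_k(v)$. Since $vR_k=1/R_{k+1}$,

$$y_{n-1}=\delta_{n-1}R_{n-1},\qquad y_k=\delta_kR_k+\frac{\nu_{k+1}}{y_{k+1}}.\tag{3}$$

This recursion uses only reciprocals of positive numbers, constant scalings and additions of polynomials. Its result is

$$\frac{y_0}{1-q^n}=P\,S(v)=\big(1+O(3^{-m})\big)\sqrt{P/Q}=F+2+O(3^{-m}).\tag{4}$$

*The approximate recursion.* Put $\gamma=2^{-B}/(2m)$ and $\theta=3^{-m}/n$. The terms of (3) satisfy

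$$\gamma\le\delta_kR_k\le1,\qquad 4^{-n}(2m)^{-2}\le\nu_{k+1}\le1.$$

Perform each addition in (3) by Lemma 4, using an admissible parameter $M=2^{\mathrm{poly}}$ with $M\ge1/(\theta\gamma)$. Denote the computed values by $\hat y_k$. By downward induction, each addition starts in $[0,2/\gamma]\subset[0,M]$, has error at most $\theta\gamma$, and ends with $\hat y_k\ge\gamma/2$.

Each addition therefore has relative error at most $\theta$. Both terms of (3) are positive, so

$$\Big|\ln\frac{\hat y_k}{y_k}\Big|\le\Big|\ln\frac{\hat y_{k+1}}{y_{k+1}}\Big|+2\theta.$$

The accumulated error is at most $2n\theta=2\cdot3^{-m}$. Thus (4) also holds for $\hat y_0$.

*Conclusion.* Scale by $1/(1-q^n)$ and subtract $2$. For large enough $m_0$, the result is within $\eta/2$ of $F$. Scaling by $1/(1+\eta/2)$ gives an output in $[-1,1]$ that is within $\eta$ of $F$.

The program has at most $n\cdot17^{O(\log s)}\le\mathrm{poly}$ instructions. Its magnitude is at most $2^{\mathrm{poly}}$, because $10^{O(\log s)}\log M\le\mathrm{poly}$. Lemma 3 converts it into the required ladder. ∎

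**Remark.** A tame ladder of depth $d$ is itself a formula of size $O(d)$ with divisors at least $\epsilon$. Theorem 2 therefore characterizes tame ladders of polynomial depth, up to rescaling and exponentially small error.

The division step cannot be replaced by polynomial approximation of $F$. By Markov's inequality for polynomials, approximating $(x-2^{-b})/(x+2^{-b})$ on $[0,1]$ to within $1/2$ requires degree $\Omega(2^{b/2})$. Our ladder has depth polynomial in $b$.

## 6 Consequences

We continue to assume $0<\epsilon<1$, $0<r<\rho$ and $0<\eta\le1/2$, unless stated otherwise.

### 6.1 Comparison with Other Architectures

**Corollary 1 (Width Collapse).** *Let $F:\chi\to[-1,1]$ be a linear combination of $L$ unguarded ladders of depth at most $d$. Suppose its rung norms and output weights are at most $2^b$ in absolute value, and its denominators are at least $2^{-b}$ in absolute value on $\chi$. Then one tame ladder of depth $C(2Ldb\log(1/\eta))^{O(1)}$ satisfies (2).*

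*Proof.* Such an $F$ is a $b$-conditioned formula of size $O(Ld)$. ∎

For the next result, a *network of fan-in $w\ge2$* is a directed acyclic graph. Each non-input unit is an affine combination of at most $w$ earlier units, a product of two earlier units, or one of $\max(t,0)$, $e^t$, $1/t$ and $\sqrt t$ applied to an earlier unit. The network is *$b$-bounded* if, on $\chi$:

- all weights, biases and unit values are at most $2^b$ in absolute value;
- all arguments of $1/t$ and $\sqrt t$ are at least $2^{-b}$;
- all arguments of $e^t$ lie in $[-b,b]$.

A multilayer perceptron with ReLU, sigmoid, tanh or SiLU activations has this form. So does a transformer with these activations, softmax attention and layer normalization, viewed as a function of its input embeddings. Each layer or block contributes a constant to the depth.

**Corollary 2 (Networks and Transformers).** *Let $F:\chi\to[-1,1]$ be computed by a $b$-bounded network of depth $\ell\ge1$ and fan-in $w$. Then one tame ladder of depth $C(\ell wb\log(1/\eta))^{O(\ell)}$ satisfies (2).*

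The proof is in Appendix B. Exponential dependence on $\ell$ is unavoidable, by the argument of [10]. An iterated tent map of depth $O(\ell)$ crosses a level $2^\ell$ times, whereas a univariate tame ladder of depth $d$ is a rational function of degree at most $d$.

### 6.2 Optimality of the Constant

For learning we assume that there is a pseudorandom function family $\{0,1\}^p\to\{-1,1\}$ whose members have Boolean formulas of size polynomial in $p$. Pseudorandomness means that no polynomial-time algorithm with oracle access distinguishes a random member from a uniformly random function with non-negligible advantage. Such families exist under the decisional Diffie–Hellman assumption, and also if factoring Blum integers is hard [16].

**Theorem 3.** *Fix $0<\epsilon<1$ and $0<r<\rho$.*

*(a) For every $0<h\le1/2$, some univariate tame ladder of depth polynomial in $\log(1/h)$ satisfies $|u(h)-u(0)|\ge2r$.*

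*(b) For every $p$, there is a tame ladder of depth polynomial in $p$ for which every polynomial of degree less than $p$ has RMS error at least $r$, under the uniform distribution on $\{0,1\}^p$.*

*(c) Under the assumption above, no learner running in time polynomial in $p$ and $d$ attains RMS error at most $r$, with probability at least $2/3$, on all tame ladders of depth at most $d$. This holds even for uniform inputs from $\{0,1\}^p$.*

*Proof.* Fix $r'\in(r,\rho)$. We apply Theorem 2 with amplitude $r'$.

(a) Let $F(x)=(x-\kappa h)/(x+\kappa h)$, so that $F(h)-F(0)=2/(1+\kappa)$. Take $\kappa$ and $\eta$ to be sufficiently small constants.

(b) Let $F(x)=\prod_j(2x_j-1)$. On $\{0,1\}^p$ it has unit $L^2$ norm and is orthogonal to every polynomial of degree less than $p$. Such a polynomial therefore has error at least $r'(1-\eta)$. This exceeds $r$ for a small constant $\eta$.

(c) Write a member $f$ of the family with AND and NOT gates, and replace these by $t_1t_2$ and $1-t$. All nodes then take values in $[0,1]$ on $\chi$, and an affine change of the output gives a formula with $|F|\le1$ that extends $f$. Theorem 2 gives a tame ladder of depth polynomial in $p$ with

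$$|u-(\mu+r'f)|\le r'2^{-p}\quad\text{on }\{0,1\}^p.$$

Suppose the learner exists. Given an oracle $f$, feed it uniform inputs with random labels in $\{0,1/\epsilon\}$ of mean $\mu+r'f(x)$. Truncate its hypothesis to $[0,1/\epsilon]$.

If $f$ belongs to the family, each example is within total variation distance $2^{-p}$ of a valid example for $u$. With probability at least $2/3-o(1)$, the hypothesis is then within $r+o(1)$ of $\mu+r'f$ in $L^2$.

If $f$ is uniformly random, its value at an unseen point is an independent fair sign. The expected squared difference between the hypothesis and $\mu+r'f$ at that point is at least $r'^2$.

Draw $p$ further points. With probability $1-o(1)$ they are distinct and unseen. By Hoeffding's inequality, comparing the average squared difference with $(r^2+r'^2)/2$ distinguishes the two cases with constant advantage. This contradicts pseudorandomness. ∎

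**Corollary 3 (Universality with Bounded Weights).** *Let $\epsilon>0$ and $W\ge1$. The uniform closure of $\mathcal N_\epsilon(W)$ in $C(\chi)$ contains no ball of radius greater than $\rho$. If $\epsilon<1$, the closure of the single tame ladders already contains the ball of radius $\rho$ about $\mu$. If $\epsilon\ge1$, the closure of $\mathcal N_\epsilon(W)$ is compact.*

*Proof.* Theorem 1(a) passes to the closure. A ball of radius $\rho'>\rho$ contains functions that change by nearly $2\rho'$ between arbitrarily close points, which violates that bound. For $\epsilon<1$, apply Theorem 2 to polynomials bounded by one, use the Weierstrass theorem, and let $r\uparrow\rho$. For $\epsilon\ge1$, apply the Arzelà–Ascoli theorem. ∎

Theorems 1 and 3 and Corollary 3 together establish the four statements of the introduction.

## 7 Discussion

For pole-free CoFrNets with bounded weights, the guard decides whether the form of the architecture guarantees anything about interpretability. Below $\epsilon=1$, a single ladder can carry a general computation at every amplitude below $\frac12(1/\epsilon-\epsilon)$. At and above $\epsilon=1$, networks of every size are robust, close to sparse polynomials, and learnable. They then no longer approximate any ball of continuous functions within a fixed weight budget.

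The upper bounds also bear on newer designs. In the softplus parametrization of [4], every denominator below the top one exceeds $1$. The proof of Proposition 1 uses neither the affine form of the rungs nor the plus sign in the recursion, so it applies to those layers with $\rho=0$. Guards that clip only the final continuant, as in [3], are not covered by our results.

The results have three further limitations. The upper bounds require pole-freeness, since $\sigma_\epsilon$ jumps by $2/\epsilon$ at zero. The bounds in Theorem 1 and the exponent in Theorem 2 are large, and we have not optimized them. Finally, the simulation is stated in exact arithmetic and relies on fine cancellations. We do not know how much of the amplitude $\rho$ remains usable at fixed precision, or how much of it gradient-based training uses.

## Appendix A: Proof of Lemma 5

Assign a pair $(N,Z)$ to each node, starting with $(a,1)$ at a leaf $a$. The gates $\pm$, $\times$ and $\div$ produce, respectively,

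$$(N_1Z_2\pm N_2Z_1,\ Z_1Z_2),\qquad(N_1N_2,\ Z_1Z_2),\qquad(N_1Z_2,\ Z_1N_2).$$

By induction, each node has value $N/Z$, and $Z$ is the product of the values of all divisors in its subtree. At the root this gives $|Z|\ge2^{-bs}$.

To reduce the depth, consider trees of these gates in which leaves may also carry $(1,0)$ or $(0,1)$. Let $h(s)$ be the formula depth needed to compute both root coordinates of any such tree with at most $s$ leaves, using only its leaf coordinates. Clearly $h(3)\le4$.

For a tree with $s\ge4$ leaves, descend from the root, always into the larger child. This reaches a node $v$ with more than $s/3$ and at most $2s/3$ leaves.

Every gate is bilinear in its two input pairs, so the root pair is linear in the pair $(N_v,Z_v)$ at $v$. It therefore equals $N_vE_1+Z_vE_2$, where $E_1$ and $E_2$ are the root pairs obtained by replacing $v$ with the leaves $(1,0)$ and $(0,1)$. Each of the three trees involved has at most $2s/3+1\le11s/12$ leaves. Hence

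$$h(s)\le h(\lfloor11s/12\rfloor)+2,$$

and $h(s)=O(\log s)$. ∎

## Appendix B: Proof of Corollary 2

Put $R=2^b$, $K=4wR^2$ and $\theta=\eta/(4R(2K)^\ell)$. On arguments within $1/(2R)$ of their true values, every unit is $K$-Lipschitz in the maximum norm.

On this range, replace each non-rational unit by a formula with error at most $\theta$:

- Replace $e^t$ by its Taylor polynomial of degree $O(b+\log(1/\theta))$, in Horner form.
- Replace $\sqrt t$ by $S(2Rt)/\sqrt{2R}$.
- Replace $\max(t,0)$ by $\frac12\big(t+\theta\,S(1+t^2/\theta^2)\big)$.

Here $S$ comes from Lemma 1 with $m,B=O(\log(R/\theta))$. The last replacement uses $0\le\sqrt{t^2+\theta^2}-|t|\le\theta$.

By induction, the error at depth $j\le\ell$ is at most $(2K)^j\theta\le\eta/(4R)$. In particular, all arguments remain in the stated range.

Each unit is now a formula with $O(w+\log^2(R/\theta))$ leaves, each a constant or an earlier unit. Unfolding the network gives a formula of size $(\ell wb\log(1/\eta))^{O(\ell)}$.

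Write multiplications by constant factors as products. The only divisors are then the arguments of reciprocal units, which are at least $1/(2R)$, and the quantities $T_k\ge1/(2m)$. All constants are at most $(R/\theta)^{O(1)}$, so the formula is $O(\log(R/\theta))$-conditioned.

Multiply it by $1/(1+\eta/4)$. The result takes values in $[-1,1]$ and is within $\eta/2$ of $F$. Theorem 2, applied with accuracy $\eta/2$, completes the proof. ∎
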